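\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\AL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\ym}{y_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Harmonic Dual Steps for Single-Loop Augmented Lagrangian Methods:\\
Global Optimality from Almost Every Start under a Saddle Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an Augmented Lagrangian method for smooth, nonconvex, equality constrained problems that alternates one gradient step with one safeguarded multiplier step. It has a fixed penalty parameter and uses no inner solver, second derivatives or injected noise. In place of the usual regularity condition we assume a saddle condition: roughly, each stationary point of the Augmented Lagrangian either moves the multiplier toward a fixed dual vector or lies in a uniformly unstable set of saddles. Under this condition, with bounded iterates and small stepsizes, the iterates accumulate at a \emph{global} minimizer from almost every primal-dual start, provided the $k$th multiplier step is capped at length $a/k$ with $a$ small. If quadratic growth and linear independence of the constraint gradients at the solutions also hold, then $\cO(\log\epsilon^{-1}+\log\delta^{-1})$ gradient evaluations from a random start give accuracy $\epsilon$ with probability $1-\delta$. The constants depend on the instance and may be exponentially large. The harmonic scale is sharp for this method. On one problem satisfying all our assumptions, summable caps, caps $a/k^s$ with $0<s<1$, and small uncapped steps each fail on an open set of starts. We verify the saddle condition, for small penalty parameters, for every homogeneous quadratic problem with nonzero right-hand side whose semidefinite relaxation has a strictly complementary rank-one solution.
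\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are twice continuously differentiable and may be nonconvex. Augmented Lagrangian methods work with the function
\[
\AL_\beta(x,y)=f(x)+c(x)^Ty+\frac{\beta}{2}\|c(x)\|^2,
\]
which they decrease in $x$ while moving the multiplier $y$ in the direction $c(x)$. Two-loop methods solve a subproblem between multiplier updates. Single-loop methods take one simple primal step.

There is no agreement on how far the multiplier should move. Sahin et al.\ \cite{Sahin} cap the length of the $k$th step at order $1/(k\log^2k)$, which keeps the multipliers bounded. Liu and O'Neill \cite{LO} argue that such short steps leave little more than a penalty method. They prove that a two-loop method with full dual steps and an adaptive penalty parameter matches the complexity of short-step methods, and they raise the single-loop case as an open direction. Both analyses guarantee approximate stationarity, and both assume along the iterates that
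\begin{equation}\label{eq:reg}
\nu\|c(x)\|\le\|J(x)^Tc(x)\|
\end{equation}
for some $\nu>0$, where $J$ is the Jacobian of $c$. This condition excludes infeasible stationary points of $\|c\|^2$. A pure penalty method also succeeds under it, so these bounds cannot show what the multiplier contributes.

We keep the penalty parameter fixed and study the dual step of a single-loop method without \eqref{eq:reg}. In this setting the multiplier has a specific job. When the primal iterate sits at a poor local minimizer of $\AL_\beta(\cdot,y)$, the multiplier keeps moving and can turn that minimizer into a saddle. The difficulty is that gradient descent does not react at once. After a long stay at a minimizer, the iterate may be exponentially close to the stable set of the new saddle. While it lingers there, the multiplier may move the wrong way.

We bound this delay by a volume argument. One iteration shrinks primal-dual volume by at most a constant factor, while the states that linger near a saddle for $s$ iterations have volume exponentially small in $s$. Hence, for almost every start, a delay that begins at a late iteration $k$ ends by iteration $\Gamma k$, for a constant $\Gamma$. The multiplier should therefore move only a little during $[k,\Gamma k]$, yet be able to travel arbitrarily far in total. Caps of order $1/k$ meet both requirements.

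\textbf{Contributions}:
\begin{enumerate}[leftmargin=2em,itemsep=2pt,topsep=2pt]
\item Under boundedness and the saddle condition (Assumptions \ref{as:smooth} and \ref{as:saddle}), with a small dual stepsize and caps $a/k$ for small $a$, the iterates from almost every start accumulate at a global minimizer. Every feasible accumulation point is a global minimizer (Theorem \ref{thm:main}).
\item If quadratic growth and LICQ at the solutions also hold, the whole sequence converges. From a random start, the complexity is $\cO(\log\epsilon^{-1}+\log\delta^{-1})$ with probability $1-\delta$ (Theorem \ref{thm:rate}).
\item Among caps $a/k^s$ with $s>0$, only $s=1$ gives such a guarantee for the method. Small uncapped steps fail too (Theorem \ref{thm:sharp}).
\item For small $\beta$, the saddle condition holds for homogeneous quadratic problems with nonzero right-hand side and a strictly complementary rank-one semidefinite solution (Theorem \ref{thm:quad}). This class contains problems with $2^n$ local minimizers, and problems on which the method of \cite{LO} can stay at an infeasible point forever.
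\end{enumerate}
The thresholds and constants come from compactness arguments. We claim no bound that is polynomial in the size of the instance.

\section{Related Work}
Complexity bounds for two-loop methods under \eqref{eq:reg} appear in \cite{Sahin,Li21,LO}. The last of these builds on the safeguarded method of \cite{ABMS}. Single-loop primal-dual iterations go back to Arrow, Hurwicz and Uzawa \cite{AHU}. Recent nonconvex analyses treat linear constraints \cite{ZL} or nonlinear constraints under regularity conditions \cite{AW,LDWW}, and guarantee first-order stationarity. Table \ref{tab} compares the closest results.

Gradient descent and related momentum methods almost never converge to a strict saddle \cite{LSJR,OW}. There are analogues for a primal-dual method with linear constraints \cite{HLR} and for gradient descent-ascent \cite{DP}. These results use the stable manifold theorem to exclude convergence to an unstable fixed point. Our saddles are generally not fixed points, because the multiplier moves, and we must bound the length of every late visit. Delayed loss of stability under a slowly moving parameter is well known in dynamical systems \cite{Nei}. Gradient descent can also be exponentially slow near saddles of a fixed function \cite{Du}.

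Several of our tools are borrowed. Comparing two nearby trajectories to show that a trapping region is thin is the argument of Jin et al.\ \cite{Jin}, who combine it with fresh random perturbations. Volume estimates for orbits that stay near a hyperbolic set go back to Bowen and Ruelle \cite{BR}, and the use of indefinite quadratic forms to track expansion is as in \cite{Lew}. Measuring progress by the distance to an optimal multiplier comes from the convex theory \cite{Roc}.

For quadratic problems, Burer and Monteiro \cite{BM} apply an Augmented Lagrangian method to a low-rank factorization of the semidefinite relaxation. General landscape guarantees for that factorization need rank of order $\sqrt m$ \cite{BVB,WW}. Ding, Lu and Yang \cite{DLY} work at the rank of the solution, but assume that the primal and dual variables start near a solution.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
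\toprule
\textbf{Method}&\textbf{Primal step}&\textbf{Main assumption}&\textbf{Guarantee}\\
\midrule
Adaptive ALM \cite{LO}&Inner solver&Condition \eqref{eq:reg}&KKT point, $\widetilde{\cO}(\epsilon^{-3})$\\
Linearized ALM \cite{LDWW}&Linear system&Regular constraints&KKT point, $\cO(\epsilon^{-2})$\\
Primal-dual \cite{HLR}&Gradient step&Linear constraints&Second-order point, a.e.\ start\\
ALM-BM \cite{DLY}&Inner solver&Regular SDP, local start&Linear rate on subproblems\\
\midrule
Algorithm \ref{alg}&Gradient step&Assumptions \ref{as:smooth}, \ref{as:saddle}&Optimal accumulation point, a.e.\ start\\
&&Assumptions \ref{as:smooth}--\ref{as:licq}&Global minimizer, $\cO(\log\epsilon^{-1}+\log\delta^{-1})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for related methods. The assumptions in different rows are not nested in general.}\label{tab}
\end{table}

\section{Preliminaries}
\subsection{Notation}
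Norms are Euclidean for vectors and spectral for matrices. We write $|E|$ for Lebesgue measure and $[k_1:k_2]$ for $\{k_1,\dots,k_2\}$. Let $X_\star$ be the set of global minimizers of \eqref{eq:prob} and $f_\star$ the optimal value, and put
\[
D(x)=\dist(x,X_\star),\qquad G(x,y)=\nabla_x\AL_\beta(x,y),\qquad H(x,y)=\nabla_x^2\AL_\beta(x,y).
\]
We fix $\beta>0$, a primal stepsize $\tau>0$, a closed ball $B\subset\R^n$ centered at the origin, and a safeguard $\ym>0$. Let $Y=\{y:\|y\|\le\ym\}$ and $Z=B\times Y$. The stationary set at $y$ is $\Sigma(y)=\{x\in B:G(x,y)=0\}$. We also fix a reference multiplier $y_\star$ with $\|y_\star\|\le\ym/2$, which the algorithm does not know.

\subsection{Assumptions}
Global convergence needs only the first two assumptions. The rate uses all four.

\begin{assumption}[Smoothness and Boundedness]\label{as:smooth}
The functions $f$ and $c$ are $C^2$, and $X_\star$ is a nonempty subset of the interior of $B$. Positive constants $L$, $L_c$ and $c_{\max}$ bound $\|H\|$, $\|J\|$ and $\|c\|$ on $Z$. Moreover, $\tau L\le\frac12$ and $x-\tau G(x,y)\in B$ for all $(x,y)\in Z$.
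\end{assumption}

The last sentence holds for all small $\tau$ if $x^TG(x,y)>0$ on $\partial B\times Y$. Indeed, a short step then decreases $\|x\|$ near $\partial B$ and cannot reach $\partial B$ from elsewhere. Note also that $\|c(x)\|\le L_cD(x)$ on $B$.

We call a pair in $Z$ \emph{aligned} if there are $\mu,\kappa>0$ such that all nearby $(x,y)\in Z$ satisfy
\begin{equation}\label{eq:aligned}
(y_\star-y)^Tc(x)\ \ge\ \mu D(x)^2-\kappa\|G(x,y)\|^2 .
\end{equation}
Thus the dual direction $c(x)$ points toward $y_\star$, up to an error controlled by the primal gradient. We call a connected component $K$ of $\Sigma(y)$ a \emph{uniform saddle} if there is $\omega>0$ such that, for every $x\in K$, we have $\lambda_{\min}(H(x,y))<-\omega$ and $-\omega$ is not an eigenvalue of $H(x,y)$. An isolated strict saddle is an example.

\begin{assumption}[Saddle Condition]\label{as:saddle}
For every $y\in Y$ and $x\in\Sigma(y)$, either $(x,y)$ is aligned or the component of $\Sigma(y)$ containing $x$ is a uniform saddle.
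\end{assumption}

\begin{assumption}[Quadratic Growth]\label{as:growth}
There is $\mu_0>0$ with $\AL_\beta(x,y_\star)\ge f_\star+\mu_0D(x)^2$ for all $x\in B$.
\end{assumption}

\begin{assumption}[LICQ at Solutions]\label{as:licq}
The matrix $J(z)$ has full row rank for every $z\in X_\star$.
\end{assumption}

Assumption \ref{as:saddle} allows spurious local minimizers of \eqref{eq:prob}, of $\|c\|^2$ and of the subproblems. The next lemma helps to check it.

\begin{lemma}\label{lem:aligned}
Let Assumption \ref{as:smooth} hold. A pair $(\bar x,\bar y)\in Z$ is aligned in each of these cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $G(\bar x,\bar y)\ne0$;
\item $(y_\star-\bar y)^Tc(\bar x)>0$;
\item Assumption \ref{as:growth} holds, $\bar x\in X_\star$ and $H(\bar x,\bar y)\succeq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i) take $\kappa$ large, and in case (ii) take $\mu$ small. In case (iii), let $(x,y)$ be near $(\bar x,\bar y)$ and let $z\in X_\star$ be nearest to $x$. Then $H(\cdot,y)\succeq-\frac{\mu_0}{2}I$ on the segment $[x,z]$, so
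\[
f_\star=\AL_\beta(z,y)\ge\AL_\beta(x,y)-\|G(x,y)\|D(x)-\tfrac{\mu_0}{4}D(x)^2 .
\]
Since $(y_\star-y)^Tc(x)=\AL_\beta(x,y_\star)-\AL_\beta(x,y)$, Assumption \ref{as:growth} and Young's inequality give \eqref{eq:aligned} with $\mu=\mu_0/2$ and $\kappa=1/\mu_0$.
\end{proof}

In particular, the saddle condition covers problems whose subproblems have a benign landscape.

\begin{corollary}\label{cor:benign}
Let Assumptions \ref{as:smooth} and \ref{as:growth} hold. Suppose that, for each $y\in Y$, every $x\in\Sigma(y)$ with $H(x,y)\succeq0$ minimizes $\AL_\beta(\cdot,y)$ over $B$, and $H(\cdot,y)$ has constant rank on each component of $\Sigma(y)$. Then Assumption \ref{as:saddle} holds.
\end{corollary}

\begin{proof}
Let $x\in\Sigma(y)$ with $H(x,y)\succeq0$. If $x\in X_\star$, use Lemma \ref{lem:aligned}(iii). Otherwise $\AL_\beta(x,y)\le f_\star<\AL_\beta(x,y_\star)$, and part (ii) applies. Now let $H(x,y)$ have a negative eigenvalue. The component of $x$ is compact and connected, so constant rank keeps the nonzero eigenvalues away from zero and the number of negative ones constant. The component is therefore a uniform saddle.
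\end{proof}

\section{Algorithm}

\begin{algorithm}[h]
\caption{Single-Loop Augmented Lagrangian Method with Capped Dual Steps}\label{alg}
\begin{algorithmic}[1]
\Require $\beta,\tau,\alpha,\ym>0$; caps $d_k\in(0,\ym]$; a start $(x_1,y_1)\in Z$.
\For{$k=1,2,\dots$}
\State $x_{k+1}=x_k-\tau\nabla_x\AL_\beta(x_k,y_k)$.
\State $\hat y_{k+1}=y_k+\alpha_kc(x_{k+1})$, where $\alpha_k=\min\{\alpha,\ d_k/\|c(x_{k+1})\|\}$ and $d_k/0=\infty$.
\State $y_{k+1}=\hat y_{k+1}$ if $\|\hat y_{k+1}\|\le\ym$, and $y_{k+1}=\frac12\hat y_{k+1}$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

The dual increment in Step 3 is the projection of $\alpha c(x_{k+1})$ onto the ball of radius $d_k$. This is the form of the rule in \cite{Sahin}, with the sequence $d_k$ left free. Step 4 keeps $y_k$ in $Y$. It halves the multiplier because a projection would map sets of positive volume to null sets.

We write $z_k=(x_k,y_k)$ and $G_k=G(x_k,y_k)$. Under Assumption \ref{as:smooth}, iteration $k$ is a Borel map $\Phi_k:Z\to Z$. We call iteration $k$ \emph{$\eta$-quiet} if $\|G_k\|\le\eta$ and no halving occurs in it. Throughout, ``almost every start'' refers to Lebesgue measure on $Z$, so it concerns both $x_1$ and $y_1$.

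\section{Convergence Analysis}
We first bound the time spent near saddles. We then prove global convergence and a rate, and finally show that the scale of the caps cannot be changed.

\subsection{Escape Time Result}

\begin{lemma}\label{lem:volume}
Let Assumption \ref{as:smooth} hold. Then $|\Phi_k^{-1}(E)|\le2^{n+m+1}|E|$ for every $k$ and every Borel set $E\subset Z$.
\end{lemma}

\begin{proof}
For fixed $y$, the map $x\mapsto x-\tau G(x,y)$ is injective on $B$ with a $2$-Lipschitz inverse, because $\tau L\le\frac12$. By Fubini's theorem, taking preimages under Step 2 multiplies measure by at most $2^n$. Step 3 translates $y$ by a function of $x$, so it preserves measure. The preimage of $E$ under Step 4 lies in $E\cup\{(x,2y):(x,y)\in E\}$, which has measure at most $2^{m+1}|E|$.
\end{proof}

The next lemma shows that few states can linger near a uniform saddle, even though the multiplier moves and the primal iterate may drift along the saddle set.

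\begin{lemma}\label{lem:thin}
Let Assumption \ref{as:smooth} hold, let $\bar y\in Y$, and let $K\subset\Sigma(\bar y)$ be a uniform saddle. There are a relatively open set $W$ with $K\subset W\subset B$ and constants $\rho,\eta,\alpha_0,C>0$ and $q\in(0,1)$ with the following property. For any $\alpha\le\alpha_0$, any caps and any $k,s\ge1$, the set
\[
E_{k,s}=\big\{z_k\in Z:\ x_k\in W,\text{ and each iteration }j\in[k:k+s]\text{ is $\eta$-quiet with }\|y_j-\bar y\|\le\rho\big\}
\]
satisfies $|E_{k,s}|\le Cq^s$.
\end{lemma}

\begin{proof}
\emph{Step 1: an expanding quadratic form.} Let $\omega$ be as in the definition of a uniform saddle, and put $\lambda=1+\tau\omega$. For $u\in K$, the matrix $A_u=I-\tau H(u,\bar y)$ has its eigenvalues in $[\frac12,\frac32]$. None equals $\lambda$, and at least one exceeds $\lambda$. Hence $R_u=\operatorname{sign}(A_u-\lambda I)$ is continuous on $K$ and has $1$ as an eigenvalue. By compactness there is $\gamma>0$ with
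\[
A_uR_uA_u-\lambda^2R_u=R_u(A_u^2-\lambda^2I)\succeq\gamma I\qquad\text{for all }u\in K.
\]
For $w=(\xi,\zeta)\in\R^n\times\R^m$ and a constant $P>0$, define
\[
T_uw=(A_u\xi-\tau J(u)^T\zeta,\ \zeta),\qquad Q_u(w)=\xi^TR_u\xi-P\|\zeta\|^2 .
\]
For $P$ large enough,
\[
Q_u(T_uw)-\lambda^2Q_u(w)\ge\gamma\|\xi\|^2-3\tau L_c\|\xi\|\|\zeta\|+\big((\lambda^2-1)P-\tau^2L_c^2\big)\|\zeta\|^2\ge\tfrac\gamma2\|w\|^2 .
\]
By uniform continuity there is therefore $\theta>0$ such that, for $u,u'\in K$,
\begin{equation}\label{eq:cone}
\|u'-u\|\le\theta\ \text{ and }\ \|w'-T_uw\|\le\theta\|w\|\quad\Longrightarrow\quad Q_{u'}(w')\ge\lambda^2Q_u(w).
\end{equation}

The derivative $(H,J^T)$ of $G$ is uniformly continuous on the convex set $Z$. The dual increment is $\alpha L_c$-Lipschitz in $x_{k+1}$, whatever the cap. We can thus choose $r\in(0,\theta/5]$ and $\alpha_0>0$ so that, for $\alpha\le\alpha_0$,
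\begin{equation}\label{eq:lin}
\|\Phi_j(z)-\Phi_j(z')-T_u(z-z')\|\le\theta\|z-z'\|
\end{equation}
whenever $u\in K$, both $z$ and $z'$ lie in $\{(x,y)\in Z:\|x-u\|\le3r,\ \|y-\bar y\|\le r\}$, and neither triggers a halving.

\emph{Step 2: quiet trajectories stay near $K$.} A component of a compact metric space is an intersection of sets that are both open and closed. So $\Sigma(\bar y)$ splits into disjoint compact sets $\Sigma_1\supset K$ and $\Sigma_2$, with every point of $\Sigma_1$ within $r/2$ of $K$. Choose $h\in(0,r/2]$ with $3h\le\dist(\Sigma_1,\Sigma_2)$, and let $W=\{x\in B:\dist(x,\Sigma_1)<h\}$.

Let $F\subset K$ be an $r$-net of $K$ with $N$ points, and choose an integer $\ell$ with $N^{1/\ell}\le\sqrt\lambda$. By compactness we can take $\rho\le r$ and $\eta$ so small that $\ell\tau\eta\le h$ and
\[
(x,y)\in Z,\quad\|G(x,y)\|\le\eta,\quad\|y-\bar y\|\le\rho\quad\Longrightarrow\quad\dist(x,\Sigma(\bar y))<h .
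\]
For a trajectory starting in $E_{k,s}$, each $x_j$ with $j\in[k:k+s]$ is at distance less than $h$ from $\Sigma_1$ or from $\Sigma_2$. Its steps have length at most $h$, so it cannot pass from the first neighborhood to the second. Hence all these $x_j$ lie in $W$, and so within $r$ of $K$.

\emph{Step 3: counting itineraries.} Split $[k:k+s]$ into consecutive groups of $\ell$ indices, the last possibly shorter. On each group let $u_j\in F$ be constant and within $2r$ of the first iterate of the group. Then
\begin{equation}\label{eq:itin}
\|x_j-u_j\|\le3r,\qquad\|u_{j+1}-u_j\|\le5r\le\theta .
\end{equation}
There are at most $N^{1+s/\ell}\le N\lambda^{s/2}$ such itineraries $(u_j)$.

Fix one itinerary, and let $E'$ be the Borel set of states in $E_{k,s}$ whose trajectories satisfy \eqref{eq:itin}. Take a unit vector $e$ with $R_{u_k}e=e$. Suppose two states of $E'$ differ by $(te,0)$, and let $w_j$ be the difference of their trajectories. By \eqref{eq:cone} and \eqref{eq:lin},
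\[
(\operatorname{diam}B)^2\ge Q_{u_{k+s}}(w_{k+s})\ge\lambda^{2s}Q_{u_k}(w_k)=\lambda^{2s}t^2 .
\]
So $E'$ meets each line parallel to $(e,0)$ in a set of diameter at most $\lambda^{-s}\operatorname{diam}B$. Fubini's theorem gives $|E'|\le C_Z\lambda^{-s}$, where $C_Z$ depends only on $Z$. Summing over the itineraries yields $|E_{k,s}|\le C_ZN\lambda^{-s/2}$.
\end{proof}

Combining the two lemmas bounds the delay by a multiple of the elapsed time.

\begin{theorem}[Escape Time]\label{thm:escape}
Let Assumptions \ref{as:smooth} and \ref{as:saddle} hold. There are a relatively open set $\cN\subset Z$ containing every pair that is not aligned, constants $\eta,\alpha_0,a_0,C>0$ and an integer $\Gamma\ge1$ with the following property. Let $\alpha\le\alpha_0$, and let $kd_k\le a_0$ for all $k\ge k_0$. Then, outside a set of starts of measure at most $C2^{-k_0}$,
\begin{equation}\label{eq:escape}
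k\ge k_0\ \text{ and }\ (x_{k+1},y_k)\in\cN\quad\Longrightarrow\quad\text{some iteration in }[k:\Gamma k]\text{ is not $\eta$-quiet}.
\end{equation}
\end{theorem}

\begin{proof}
The aligned pairs form a relatively open set, so the other pairs form a compact set. By Lemma \ref{lem:aligned}(i) and Assumption \ref{as:saddle}, each of them belongs to a uniform saddle. Apply Lemma \ref{lem:thin} to each, and extract a finite cover by sets $W_i\times\{y\in Y:\|y-\bar y_i\|<\rho_i/2\}$. Let $\cN$ be the union of these sets. If it is empty there is nothing to prove. Otherwise let $\eta,\alpha_0,\rho$ be the smallest of the corresponding constants, and let $q$ be the largest $q_i$.

Choose an integer $p\ge1$ with $2^{n+m+1}q^p\le\frac12$. Put $\Gamma=2(p+1)$ and $a_0=\rho/(2\Gamma)$. By Lemmas \ref{lem:volume} and \ref{lem:thin}, the starts for which $z_k\in E^i_{k,pk}$ have measure at most
\[
2^{(n+m+1)k}C_iq^{pk}\le C_i2^{-k}.
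\]
Discard these starts for all $i$ and all $k>k_0$. Their total measure is at most $C2^{-k_0}$.

Suppose \eqref{eq:escape} fails at some $k\ge k_0$, with $(x_{k+1},y_k)$ in the $i$th set of the cover. No halving occurs during $[k:\Gamma k]$, and $\sum_{j=k}^{\Gamma k}d_j\le\Gamma a_0=\rho/2$. Hence $\|y_j-\bar y_i\|\le\rho_i$ on this range. Since $(p+1)(k+1)\le\Gamma k$, we get $z_{k+1}\in E^i_{k+1,p(k+1)}$. The start was therefore discarded.
\end{proof}

\subsection{Global Convergence Result}
We keep the notation of Theorem \ref{thm:escape}. The set $Z\setminus\cN$ is compact and consists of aligned pairs, so \eqref{eq:aligned} holds on it with a single choice of $\mu$ and $\kappa$. Fix
\[
M\ge\max\{(2L_c^2+1)/\mu,\ 8c_{\max}/\ym\},
\]
and require also $M\ge2L_c^2/\mu_0$ when Assumption \ref{as:growth} holds. Define
\begin{gather*}
V(x,y)=\AL_\beta(x,y)-f_\star+\tfrac M2\|y-y_\star\|^2,\qquad V_k=V(x_k,y_k),\qquad C_0=2c_{\max}+2M\ym,\\
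\Delta=\min\Big\{\frac{\tau\eta^2}{4},\frac{M\ym^2}{32}\Big\},\qquad
\bar\alpha=\min\Big\{\alpha_0,\frac2M,\frac{\tau}{16M\kappa}\Big\},\qquad
\bar a=\min\Big\{a_0,\frac{\Delta}{C_0\Gamma},\ym\Big\}.
\end{gather*}
We call iteration $k$ \emph{good} if $(x_{k+1},y_k)\notin\cN$.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:smooth} and \ref{as:saddle} hold, and let $\alpha\le\bar\alpha$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item Every iteration satisfies $V_{k+1}\le V_k+C_0d_k$. If it is not $\eta$-quiet, then $V_{k+1}\le V_k+C_0d_k-2\Delta$.
\item A good iteration satisfies $V_{k+1}\le V_k-\frac\tau4\|G_k\|^2-\alpha_kD(x_{k+1})^2$, with a further decrease of $2\Delta$ if a halving occurs.
\end{enumerate}
\end{lemma}

\begin{proof}
By the descent lemma, Step 2 decreases $V$ by at least $\frac\tau2\|G_k\|^2$. Write $c=c(x_{k+1})$ and $D=D(x_{k+1})$. Step 3 changes $V$ by
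\[
\alpha_k\Big[\big(1+\tfrac{M\alpha_k}{2}\big)\|c\|^2-M(y_\star-y_k)^Tc\Big].
\]
This is at most $C_0d_k$, because $\alpha_k\|c\|\le d_k$ and $M\alpha_k\le2$. In a good iteration we can also apply \eqref{eq:aligned} at $(x_{k+1},y_k)$. Since $\|G(x_{k+1},y_k)\|\le2\|G_k\|$, the change is then at most
\[
\alpha_k\big[(2L_c^2-M\mu)D^2+4M\kappa\|G_k\|^2\big]\le-\alpha_kD^2+\tfrac\tau4\|G_k\|^2 .
\]
Finally, suppose $\hat y=\hat y_{k+1}$ is halved. Then $\|\hat y\|>\ym\ge2\|y_\star\|$, and Step 4 changes $V$ by
\[
-\tfrac12\hat y^Tc+\tfrac M2\big(\hat y^Ty_\star-\tfrac34\|\hat y\|^2\big)\le\tfrac12c_{\max}\|\hat y\|-\tfrac M8\|\hat y\|^2\le-\tfrac M{16}\ym^2\le-2\Delta .
\]
Adding the three contributions proves both parts.
\end{proof}

\begin{theorem}[Global Optimality from Almost Every Start]\label{thm:main}
Let Assumptions \ref{as:smooth} and \ref{as:saddle} hold, and let $0<\alpha\le\bar\alpha$. Suppose that
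\[
\sum_kd_k=\infty\qquad\text{and}\qquad kd_k\le\bar a\ \text{ for all large }k.
\]
Then, for almost every $(x_1,y_1)\in Z$, Algorithm \ref{alg} satisfies
\[
G_k\to0,\qquad\AL_\beta(x_k,y_k)\to f_\star,\qquad\liminf_{k\to\infty}\dist(x_k,X_\star)=0 .
\]
In particular, $(x_k)$ has a feasible accumulation point, and each feasible accumulation point is a global minimizer of \eqref{eq:prob}.
\end{theorem}

\begin{proof}
The exceptional measure in Theorem \ref{thm:escape} tends to zero as $k_0\to\infty$. Hence, for almost every start, there is a $k_0$ such that \eqref{eq:escape} holds and $kd_k\le\bar a$ for $k\ge k_0$.

We divide the iterations from $k_0$ onward into consecutive blocks. Suppose a block begins at $k$. If iteration $k$ is good, it forms a block by itself. Otherwise the block ends at the first iteration $j\ge k$ that is not $\eta$-quiet, and we call it an \emph{escape block}. By \eqref{eq:escape} we have $j\le\Gamma k$, so Lemma \ref{lem:step}(i) gives
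\begin{equation}\label{eq:block}
\sum_{i=k}^jd_i\le\Gamma\bar a,\qquad V_{j+1}\le V_k+C_0\Gamma\bar a-2\Delta\le V_k-\Delta .
\end{equation}
No block increases $V$, and $V$ is bounded on $Z$. There are therefore finitely many escape blocks, and all late iterations are good. By Lemma \ref{lem:step}(ii) there are finitely many halvings, and
\[
\sum_k\|G_k\|^2<\infty,\qquad\sum_k\alpha_kD(x_{k+1})^2<\infty .
\]
For large $k$ we have $\alpha_k\ge d_k/c_{\max}$. Thus $\sum_k\alpha_k=\infty$ and $\liminf D(x_k)=0$.

After the last halving,
\[
\AL_\beta(x_{k+1},y_{k+1})-\AL_\beta(x_k,y_k)\le\alpha_k\|c(x_{k+1})\|^2\le L_c^2\alpha_kD(x_{k+1})^2 .
\]
The right side is summable, so the bounded sequence $\AL_\beta(x_k,y_k)$ converges. A subsequence with $D(x_k)\to0$ shows that its limit is $f_\star$. Since $\AL_\beta=f$ at feasible points, every feasible accumulation point has objective value $f_\star$.
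\end{proof}

Caps of order $1/(k\log k)$ satisfy the hypothesis without knowledge of $\bar a$. They differ from the caps of \cite{Sahin} by a single logarithm.

\subsection{Complexity Result}
Under Assumptions \ref{as:growth} and \ref{as:licq}, the error eventually falls faster than harmonic caps do, and convergence becomes linear.

\begin{theorem}[Overall Complexity]\label{thm:rate}
Let Assumptions \ref{as:smooth}--\ref{as:licq} hold. Let $0<\alpha\le\bar\alpha$ and $d_k=a/k$ with $0<a\le\bar a$. Draw $(x_1,y_1)$ from a distribution with bounded density on $Z$. There is a constant $C_1$, depending on the problem, the parameters and the density bound, such that for all $\epsilon,\delta\in(0,\frac12]$, with probability at least $1-\delta$,
\[
\dist(x_k,X_\star)+\|y_k-y_\star\|\le\epsilon\qquad\text{for all }k\ge C_1(\log\epsilon^{-1}+\log\delta^{-1}).
\]
\end{theorem}

\begin{proof}
We first compare $V$ with the error. Assumption \ref{as:growth} and $M\ge2L_c^2/\mu_0$ give
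\begin{equation}\label{eq:lower}
V(x,y)\ge\mu_0D(x)^2-L_cD(x)\|y-y_\star\|+\tfrac M2\|y-y_\star\|^2\ge\tfrac{\mu_0}2D(x)^2+\tfrac M4\|y-y_\star\|^2 .
\end{equation}
Let $z\in X_\star$ be nearest to $x$. It is an interior minimizer of $\AL_\beta(\cdot,y_\star)$ on $B$, so $G(z,y)=J(z)^T(y-y_\star)$. By Assumption \ref{as:licq} and compactness of $X_\star$, there is $\sigma>0$ with $\sigma\|y-y_\star\|\le\|G(x,y)\|+LD(x)$. Also $\AL_\beta(x,y)-f_\star\le\|G(x,y)\|D(x)+\frac L2D(x)^2$. Since $D(x_k)\le D(x_{k+1})+\tau\|G_k\|$, there is a constant $C_2$ with
\[
v_k:=\sqrt{V_k}\le C_2\max\{\|G_k\|,D(x_{k+1})\}.
\]

In a good iteration, Lemma \ref{lem:step}(ii) gives
\[
V_k-V_{k+1}\ge\tfrac\tau4\|G_k\|^2+\min\{\alpha D(x_{k+1})^2,\ d_kD(x_{k+1})/L_c\}\ge2\theta v_k\min\{v_k,d_k\}
\]
for a constant $\theta\in(0,1)$. Hence
\begin{equation}\label{eq:vk}
v_{k+1}\le v_k-\theta\min\{v_k,d_k\}.
\end{equation}
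Let $\bar v=\max_Z\sqrt V$, and reduce $\theta$ so that $\theta\Gamma\bar a\le\Delta/(2\bar v)$. By \eqref{eq:block}, an escape block then decreases $v$ by at least $\theta$ times the sum of its caps. It cannot begin when $V_k<\Delta$, because $V\ge0$.

By Theorem \ref{thm:escape}, we can choose $k_0=\cO(\log\delta^{-1})$ with $k_0\ge1/\theta$ and $d_{k_0}^2<\Delta$ so that \eqref{eq:escape} holds with probability at least $1-\delta$. On this event, form the blocks as in the proof of Theorem \ref{thm:main}. Let $k_1$ be the first index at which a block begins with $v_k\le d_k$. Every earlier block decreases $v$ by at least $\theta$ times the sum of its caps, so
\[
\theta a\log(k_1/k_0)\le\theta\sum_{j=k_0}^{k_1-1}d_j\le\bar v,\qquad\text{that is,}\qquad k_1\le k_0\,e^{\bar v/(\theta a)}.
\]
If a block begins at $k\ge k_0$ with $v_k\le d_k$, then $V_k<\Delta$ and the iteration is good. By \eqref{eq:vk}, $v_{k+1}\le(1-\theta)v_k\le d_{k+1}$. Induction gives $v_k\le a(1-\theta)^{k-k_1}$ for all $k\ge k_1$, and \eqref{eq:lower} finishes the proof.
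\end{proof}

Each iteration uses one gradient of $\AL_\beta$. The factor $e^{\bar v/(\theta a)}$ is the reason $C_1$ may be exponentially large.

\subsection{Sharpness of the Harmonic Scale}
The next result shows that neither hypothesis on the caps in Theorem \ref{thm:main} can be dropped. In the example, two coordinates take turns being unstable at a saddle. If the multiplier moves too quickly, each is contracted more than it is expanded, and the iterate never leaves.

\begin{theorem}[Failure of Shorter and Longer Dual Steps]\label{thm:sharp}
There is a $C^\infty$ problem with $n=3$ and $m=1$ that satisfies Assumptions \ref{as:smooth}--\ref{as:licq} with $\beta=1$, $\ym=2$ and every sufficiently small $\tau$, and has the following property. For each such $\tau$, and in each case below, $\liminf_k\dist(x_k,X_\star)>0$ on a nonempty open set of starts:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
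\item $\sum_kd_k<\infty$, with any $\alpha>0$;
\item $d_k=ak^{-s}$, with any $s\in(0,1)$, $a\in(0,2]$ and $\alpha>0$;
\item $d_k\equiv2$, with $\alpha$ sufficiently small, so that the cap is never active.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The problem.} Write $x=(u,w)\in\R\times\R^2$, with $w=(w^1,w^2)$. Let $\chi:\R^2\to[0,1]$ be smooth, equal to $1$ for $\|w\|\le\frac14$ and to $0$ for $\|w\|\ge\frac12$. Let $g_1,g_2\ge0$ be smooth functions with disjoint compact supports, with $g_1=400$ on $[2.1,2.4]$ and $g_2=400$ on $[2.6,2.9]$. Put $\psi(t)=t^2/(1+t^2)$. For a small $\sigma>0$, define
\[
f=\tfrac12u^2+\sigma^4\chi(w)\sum_{i=1}^2g_i(u/\sigma)\,\psi(w^i/\sigma^2),\qquad c=1-\|w\|^2-\sigma u\chi(w).
\]
Let $B$ have radius $3$ and let $y_\star=0$. The constants in $\cO(\cdot)$ below depend only on $\chi,g_1,g_2$, and $\sigma$ is fixed before the stepsizes.

The problem is an $\cO(\sigma)$ perturbation, in $C^1(B)$, of $f=\frac12u^2$ and $c=1-\|w\|^2$, and the two agree for $\|w\|\ge\frac12$. Where $\|w\|<\frac14$, put $\vartheta=u/\sigma$, $t_i=w^i/\sigma^2$ and $p=y+c(x)$. Then
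\begin{equation}\label{eq:exgrad}
\partial_u\AL_1=\sigma\big(\vartheta-p+\cO(\sigma^2)\big),\qquad
\partial_{w^i}\AL_1=2w^i\Big(\frac{g_i(\vartheta)}{(1+t_i^2)^2}-p\Big).
\end{equation}

\emph{The assumptions.} Since $f\ge\frac12u^2$, we have $X_\star=\{u=0,\ \|w\|=1\}$ and $f_\star=0$. On $\partial B\times Y$,
\[
x^TG\ge9+2\|w\|^4-7\|w\|^2-\cO(\sigma)>0,
\]
which gives Assumption \ref{as:smooth} for small $\tau$. The function $\AL_1(\cdot,0)$ is positive off $X_\star$ and at least $\frac12D^2$ near it, and $\nabla c\neq0$ on $X_\star$. This gives Assumptions \ref{as:growth} and \ref{as:licq}.

For Assumption \ref{as:saddle}, let $x\in\Sigma(y)$. If $\|w\|>\frac12$, then $u=0$ and $c(x)=-y$, so Lemma \ref{lem:aligned}(ii) or (iii) applies. If $\|w\|\le\frac12$ and $y<0$, then $c(x)>0$ and part (ii) applies. There remain the stationary points with $\|w\|\le\frac12$ and $y\ge0$. In that region the unperturbed gradient has norm at least $\|x\|$. So these points satisfy $\|x\|=\cO(\sigma)$ and form a union of components of $\Sigma(y)$. By \eqref{eq:exgrad}, both $p$ and $\vartheta$ equal $y+1+\cO(\sigma^2)$ there, and for each $i$ either $t_i=0$ or $(1+t_i^2)^2=g_i(\vartheta)/p$. Moreover,
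\[
H=\diag\big(1,\ g_1(\vartheta)\psi''(t_1)-2p,\ g_2(\vartheta)\psi''(t_2)-2p\big)+\cO(\sigma).
\]
One of the $g_i(\vartheta)$ vanishes, so $\lambda_{\min}(H)<-1$. Since $\psi''(t)$ is a Lipschitz function of $t^2$, the spectra at all these points lie within $\cO(\sigma)$ of five numbers that depend only on $y$ and $\sigma$. For small $\sigma$ they all avoid some $-\omega\in(-1,0)$. The components are therefore uniform saddles.

\emph{The dynamics.} The $w$-part of $G$ vanishes at $w=0$, so $\|w_{k+1}\|\le\frac32\|w_k\|$. Taking $\|w_1\|$ small therefore keeps $w_k$ as small as we wish for any prescribed number of iterations. In the tube $\|w\|_\infty\le\sigma^2$ we have $c=1+\cO(\sigma)$, so the dual increments are positive there.

In case (a), choose $k'$ with $\sum_{k\ge k'}d_k<\frac14$. Take $y_1\in(\frac12,1)$, and take $\|w_1\|$ so small that the iterates stay in the tube through index $k'$. Halving a positive multiplier leaves it above $1$, so $y_k\ge\frac14$ for all $k$. Summability of the caps allows only finitely many halvings and makes the increases of $\AL_1$ summable. The descent lemma then gives $G_k\to0$. But $\|G(z,y)\|=2y\ge\frac12$ for $z\in X_\star$ and $y\ge\frac14$. So no accumulation point lies in $X_\star$.

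In cases (b) and (c) we show that the iterates never leave the tube. There, \eqref{eq:exgrad} shows that one iteration multiplies $w^i$ by a factor which is positive, since $\tau L\le\frac12$. Using $p\le4$ and $|t_i|\le1$, we get
\begin{equation}\label{eq:tube}
|w^i_{j+1}|\le|w^i_j|\exp\big(\tau(8-\tfrac12g_i(\vartheta_j))\big),\qquad
\vartheta_{j+1}=\vartheta_j-\tau\big(\vartheta_j-y_j-1+\cO(\sigma)\big).
\end{equation}
Put $h_k=\min\{\alpha,d_k\}$, and take $k$ large in case (b) or $\alpha$ small in case (c). Then $h_k$ is as small as we wish. During the $2/h_k$ iterations from $k$ onward, while in the tube, the dual increments lie in $[0.99h_k,1.01h_k]$. In case (b) this uses $1/h_k=o(k)$, which is where $s<1$ matters.

Call the iterations from just after one halving through the next a \emph{sweep}. Consider a sweep that begins at such a $k$ with
\begin{equation}\label{eq:ind}
\|w_k\|_\infty\le\sigma^2e^{-9\tau/h_k}.
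\end{equation}
By \eqref{eq:tube}, the iterates stay in the tube for at least $1.1/h_k$ iterations. This is enough for $y$ to rise from about $1$ to $2$ and end the sweep. Within the sweep, the error $e_j=\vartheta_j-y_j-1$ satisfies $|e_k|\le3/\sigma+3$ and
\[
|e_{j+1}|\le(1-\tau)|e_j|+\tau\,\cO(\sigma)+1.01h_k .
\]
So $|e_j|\le0.05$ after the first $0.1/h_k$ iterations. It follows that $g_1(\vartheta_j)=400$ while $y_j\in[1.15,1.35]$, and $g_2(\vartheta_j)=400$ while $y_j\in[1.65,1.85]$. Each of these stretches lasts at least $0.19/h_k$ iterations. Over the sweep, each $|w^i|$ is therefore multiplied by at most $\exp(\tau(8.8-38)/h_k)$. The next sweep begins at an index $k'$ with $h_{k'}\ge h_k/2$, so it satisfies \eqref{eq:ind} as well.

Finally, while the iterates are in the tube, a sufficiently late sweep begins before a time that does not depend on the start. All starts with $\|w_1\|$ small enough satisfy \eqref{eq:ind} at that sweep. By induction they remain in the tube forever.
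\end{proof}

In cases (b) and (c) the multiplier is halved infinitely often. Those two cases are statements about Algorithm \ref{alg} with its safeguard.

\section{Applications to Quadratic Problems}
\subsection{Problems with an Exact Relaxation}
Let $x$ range over $\R^N$ or $\mathbb{C}^N$, where $\mathbb{C}^N$ is identified with $\R^{2N}$. Consider
\begin{equation}\label{eq:qcqp}
f(x)=x^\Hh A_0x,\qquad c(x)=q(x)-b,\qquad q_i(x)=x^\Hh A_ix,\qquad b\ne0,
\end{equation}
with symmetric or Hermitian matrices $A_i$, and put $S(y)=A_0+\sum_iy_iA_i$. We call $y_\star$ a \emph{certificate} if, for some feasible $x_\star$,
\[
S(y_\star)\succeq0\qquad\text{and}\qquad\ker S(y_\star)=\spn(x_\star).
\]
This says that $x_\star x_\star^\Hh$ is a strictly complementary solution of the semidefinite relaxation. Problems with linear terms can be put in the form \eqref{eq:qcqp} by homogenizing with a variable $x_0$ and the constraint $|x_0|^2=1$.

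\begin{theorem}[Quadratic Problems]\label{thm:quad}
Suppose \eqref{eq:qcqp} has a certificate $y_\star$, and let $\ym>0$ satisfy $\ym\ge2\|y_\star\|$. There is $\bar\beta>0$ such that Assumptions \ref{as:smooth}--\ref{as:growth} hold for every $\beta\in(0,\bar\beta]$, every sufficiently large $B$ and every sufficiently small $\tau$, chosen in this order. If $A_0=0$, the same holds for any $\beta>0$ once $\ym$ is large enough, with a positive multiple of the certificate as reference multiplier. Assumption \ref{as:licq} holds if $A_1x_\star,\dots,A_mx_\star$ are linearly independent over $\R$.
\end{theorem}

\begin{proof}
Rescale $x$ so that $\|x_\star\|=1$. Put $S_\star=S(y_\star)$ and $t(x)=\dist(x,\spn(x_\star))^2$, and choose $\lambda>0$ with $x^\Hh S_\star x\ge\lambda t(x)$. Direct substitution gives
\begin{equation}\label{eq:qg}
\AL_\beta(x,y_\star)-f(x_\star)=x^\Hh S_\star x+\tfrac\beta2\|c(x)\|^2 .
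\end{equation}
Since $b\ne0$, it follows that $X_\star=\{\zeta x_\star:|\zeta|=1\}$. The last claim of the theorem is then immediate. Also, $t(x)=0$ and $q(x)=0$ force $x=0$, so by homogeneity
\begin{equation}\label{eq:coer}
\|x\|^2\le C_3\big(t(x)+\|q(x)\|\big)
\end{equation}
for a constant $C_3$. With $S=S(y+\beta c(x))$ we have $G=2Sx$ and $H=2S+\beta J^TJ$. For any $z\in X_\star$,
\begin{align}
x^\Hh Sx&=x^\Hh S_\star x+(y-y_\star-\beta b)^Tq(x)+\beta\|q(x)\|^2,\label{eq:radial}\\
(y_\star-y)^Tc(x)&=x^\Hh S_\star x+\beta\|c(x)\|^2+z^\Hh Sz-x^\Hh Sx.\label{eq:dualid}
\end{align}

\emph{Assumptions \ref{as:smooth} and \ref{as:growth}.} By \eqref{eq:coer} and \eqref{eq:radial}, $x^\Hh Sx\to\infty$ as $\|x\|\to\infty$, uniformly in $y\in Y$. This gives Assumption \ref{as:smooth}. Write $x\in B$ as $sz+v$ with $z\in X_\star$, $s\ge0$ and $v\perp\spn(z)$. Then $c(x)=(s^2-1)b+\cO(\|v\|)$ and $|s-1|\le|s^2-1|$. Hence
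\begin{equation}\label{eq:eb}
D(x)^2\le C_B\big(t(x)+\|c(x)\|^2\big)\qquad\text{on }B,
\end{equation}
for a constant $C_B$. Together with \eqref{eq:qg}, this gives Assumption \ref{as:growth}.

\emph{Curvature at pairs that are not aligned.} Let $x\in\Sigma(y)$ and suppose $(x,y)$ is not aligned. Put $\omega=-\lambda_{\min}(S)$. We claim that
\begin{equation}\label{eq:curv}
\omega>0\qquad\text{and}\qquad\omega\ge\lambda\|x\|^2 .
\end{equation}
First let $x\notin X_\star$. By Lemma \ref{lem:aligned}(ii), \eqref{eq:dualid} and $Sx=0$,
\[
-z^\Hh Sz\ge\lambda t(x)+\beta\|c(x)\|^2>0 .
\]
Thus $\omega>0$, which settles the case $x=0$. If $x\ne0$, then $Sx=0$ also gives
\[
-z^\Hh Sz\le\omega\dist(z,\spn(x))^2=\omega\,t(x)/\|x\|^2 .
\]
So $t(x)>0$, and \eqref{eq:curv} follows.

Now let $x\in X_\star$, and suppose that $\omega<\lambda$. Take $(x',y')$ near $(x,y)$, with corresponding $S'$ and $G'$. Let $z\in X_\star$ be nearest to $x'$, and put $e=x'-z$. Since $S$ annihilates $x_\star$,
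\[
z^\Hh S'z-x'^\Hh S'x'\ge e^\Hh S'e-\|G'\|\|e\|\ge-\omega t(x')-\|S'-S\|\|e\|^2-\|G'\|\|e\| .
\]
Here $\|e\|=D(x')$, and $\|S'-S\|$ is arbitrarily small. Inserting this bound in \eqref{eq:dualid}, and using \eqref{eq:eb} and Young's inequality, shows that $(x,y)$ is aligned. This contradiction proves \eqref{eq:curv}.

\emph{The component of such a pair.} Let $K$ be the component of $\Sigma(y)$ containing $x$, and assume $\beta\le1$. The constants $C_4,C_5,C_6$ below do not depend on $\beta$, $B$, $x$ or $y\in Y$. At any $x'\in\Sigma(y)$, stationarity gives
\[
\AL_\beta(x',y)=-\tfrac\beta2\|q(x')\|^2-b^Ty+\tfrac\beta2\|b\|^2 .
\]
A polynomial has finitely many critical values, so $\|q\|$ is constant on $K$. The left side of \eqref{eq:radial} vanishes at stationary points, which gives $t(x')\le C_4\|q(x')\|$. By \eqref{eq:coer}, $\|x'\|^2\le C_5\|x\|^2$ for all $x'\in K$. Therefore, by \eqref{eq:curv},
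\[
\|H(x',y)-2S\|=\beta\Big\|2\sum_i\big(q_i(x')-q_i(x)\big)A_i+J(x')^TJ(x')\Big\|\le C_6\beta\|x\|^2\le\frac{C_6\beta}{\lambda}\,\omega .
\]
Take $\bar\beta=\min\{1,\lambda/(4NC_6)\}$. For $\beta\le\bar\beta$, the spectra of $H(\cdot,y)$ on $K$ lie in $N$ fixed intervals of total length at most $\omega/2$. They all avoid some point of $(-\omega,0)$, and each contains an eigenvalue below $-\omega$. So $K$ is a uniform saddle, and Assumption \ref{as:saddle} holds.

Finally, let $A_0=0$. Multiplying $\beta$, $y$, $y_\star$ and $\ym$ by $s>0$ multiplies $\AL_\beta$ by $s$. This preserves the assumptions if $\tau$ is divided by $s$. Hence only the ratio $\beta/\ym$ has to be small.
\end{proof}

\subsection{Examples}
The problems below can also be solved by semidefinite programming. Our point is that Algorithm \ref{alg} reaches their solutions using only gradients in the original variables, with parameters chosen as in Theorems \ref{thm:quad} and \ref{thm:main} or \ref{thm:rate}.

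\paragraph{Synchronization.} Take the constraints $|x_i|^2=1$ for $i\in[1:N]$. They satisfy Assumption \ref{as:licq}, so Theorem \ref{thm:rate} applies whenever there is a certificate. In the real case all $2^N$ feasible points are local minimizers, so stationarity alone says nothing. Let $A_0=-(zz^\Hh+\sigma W)$, where $z$ is feasible and $W$ is a standard Gaussian Wigner matrix. A certificate exists with high probability when $\sigma\le c_0\sqrt{N/\log N}$, for a universal $c_0>0$. See \cite{Ban} for the real case and \cite{ZB} for the complex case.

\paragraph{Phase retrieval.} Let $A_0=0$ and $A_i=a_ia_i^\Hh$, with independent standard Gaussian vectors $a_i$. Let $b=q(x_\star)$ with $x_\star\ne0$, and put $\mathcal{A}(X)=(\tr A_iX)_i$. If $m/N$ exceeds a universal constant, the stability theorem of Cand\`es and Li \cite{CL} gives, with high probability,
\[
\|X-x_\star x_\star^\Hh\|_F\le C\|\mathcal{A}(X)-b\|_1/m\qquad\text{for all }X\succeq0 .
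\]
Let $P$ project onto $\spn(x_\star)^\perp$. Then $\tr(PX)\le C'\|\mathcal{A}(X)-b\|$ for some $C'$. The minimax theorem, applied over the ball $\|y\|\le C'$, yields $y_\star$ with $y_\star^T(\mathcal{A}(X)-b)\ge\tr(PX)$ for all $X\succeq0$. Hence $S(y_\star)\succeq P$ and $x_\star^\Hh S(y_\star)x_\star=b^Ty_\star\le0$, so $y_\star$ is a certificate. By Theorem \ref{thm:main}, the iterates from almost every start accumulate at the signal, up to phase. Assumption \ref{as:licq} fails here, and we claim no rate.

\paragraph{A trap for adaptive penalty increases.} For $x=(u,v)\in\R^2$ and $\varepsilon>0$, let $f=0$ and
\[
c(x)=\big(u^2+v^2-1,\ \sqrt2\,uv,\ \varepsilon(1-u^2)\big).
\]
The solutions are $\pm(1,0)$, and $(1,0,1/\varepsilon)$ is a certificate, so Theorem \ref{thm:main} applies. Condition \eqref{eq:reg} fails at $\bar x=(0,1)$. For $y=(0,0,s)$,
\[
G(\bar x,y)=0,\qquad H(\bar x,y)=\diag\big(2\beta-2\varepsilon(s+\beta\varepsilon),\ 4\beta\big).
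\]
Start the method of \cite{LO} at $\bar x$ with $y_1=0$ and penalty growth factor $\gamma>1$. While it stays at $\bar x$, its progress test fails, so $\beta_{k+1}=\gamma\beta_k$. Thus $y_k=(0,0,s_k)$ with $0\le s_k\le\varepsilon\beta_k/(\gamma-1)$, for any safeguarding box. If $\varepsilon^2<1-1/\gamma$, then $\bar x$ is a nondegenerate local minimizer of every subproblem. A warm-started local solver returns it forever, even one that checks second-order conditions.

\section{Conclusion}
Under the saddle condition and with small stepsizes, a single-loop Augmented Lagrangian method with harmonic caps accumulates at a global minimizer from almost every start. A random starting point is the only randomness it needs. It can take time proportional to $k$ to leave a saddle met at iteration $k$, and this fixes the scale of the dual steps. Summable steps can be exhausted before the iterate leaves, while longer steps can keep it from leaving at all.

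Several questions remain. We do not know whether longer steps can fail on quadratic problems for all small primal stepsizes, or whether a noise-free method can have polynomial complexity on that class. A nonsmooth convex term in the objective also needs a new argument, because proximal maps need not be injective and Lemma \ref{lem:volume} then fails.

\end{document}
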